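\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ol}{\overline}
\renewcommand{\Re}{\operatorname{Re}}

\title{The exact positive definite function bound for\\ real mutually unbiased bases in dimension eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolountzakis, Matolcsi, and Weiner proposed bounding the number of mutually unbiased bases (MUBs) with positive definite functions on the unitary group.
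Bandeira, Doppelbauer, and Kunisky showed that polynomials of degree at most 6 cannot beat the Welch bound in $\CC^6$, and conjectured that no function beats it in any complex dimension.
We ask what the method gives for \emph{real} bases, and answer in the first non-trivial case, $\RR^8$, where the Welch bound is 5.
Degrees 4 through 7 give exactly 5, but degree 8 gives less, and degree 14 already certifies the true maximum of two bases.
The value of the full program is
\[ 1 + \frac{40}{13\sqrt{2} + 2\sqrt{22}} = 2.4406\ldots, \]
and no function attains it.
For every $k \geq 30$ we express the value in degree $k$ through the second Fourier coefficients of cusp forms for $SL_2(\ZZ)$.
The proof identifies the dual certificate with a 2-adic Hecke operator.
The upper bounds then come from theta series of $E_8$, and the lower bounds from Arthur's classification and triality.
\end{abstract}

\tableofcontents

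\section{Introduction}

Mutually unbiased bases (MUBs) are studied over $\CC$ in quantum information, and over $\RR$ in connection with Kerdock codes and extremal systems of lines \cite{CCKS,BSTW}.
The definition is the same over both fields.

\begin{Def}
Orthonormal bases of $\RR^d$ or $\CC^d$ are \emph{mutually unbiased} if $|\langle \bm v, \bm w\rangle| = 1/\sqrt{d}$ whenever $\bm v$ and $\bm w$ are taken from different bases.
\end{Def}

The Welch bound allows at most $d+1$ MUBs in $\CC^d$.
It was reproved in \cite{KMW} by a convex program over positive definite functions on $U(d)$, with the hope that a better function would give a better bound.
The work \cite{BDK} conjectures that there is no better function, and that this is certified by the uniform measure on a single equivalence class of Hadamard matrices.
Its main evidence is that the conjecture holds for polynomials of degree at most 6 when $d = 6$.

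The program and the certificate both make sense on $O(d)$, where they do not seem to have been examined.
\emph{Can positive definite functions beat the Welch bound for real MUBs, and if so, by how much?}
In this paper we solve the real program in the first dimension where the question arises.
It agrees with the Welch bound through degree 7 and then improves infinitely many times.

\subsection{Real mutually unbiased bases and Hadamard matrices}

From now on all bases are real.
Let $N(d)$ be the largest number of MUBs in $\RR^d$, and let $H(d) \subset O(d)$ be the set of \emph{Hadamard matrices}, those with all entries $\pm 1/\sqrt{d}$.
The columns of $\bm U, \bm U' \in O(d)$ form unbiased bases exactly when $\bm U^{\top}\bm U' \in H(d)$.

\begin{Prop}[See \cite{CCKS,BSTW}]
The real Welch bound $N(d) \leq d/2 + 1$ holds, with equality if $d = 2$ or $d = 4^n$ with $n \geq 1$.
If $d > 2$ is not a multiple of 4, then $H(d)$ is empty.
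If $d$ is not a square, then $N(d) \leq 2$.
\end{Prop}

\noindent
The last statement holds because a product of two Hadamard matrices has rational entries.
Thus $d = 8$ is the first dimension in which unbiased bases exist but the Welch bound is not attained: $N(8) = 2$, while the bound is 5.
It is the real counterpart of $\CC^6$.

\subsection{The positive definite function program}

By \cite[Theorem 2.3]{KMW}, applied to the group $O(d)$,
\[
N(d) \leq B(d) := \left\{\begin{array}{ll}
\text{infimum of} & h(\bm I) \\[0.3em]
\text{subject to} & h: O(d) \to \RR \text{ continuous and positive definite}, \\[0.3em]
& h \leq 0 \text{ on } H(d), \quad \int h(g)\,dg = 1
\end{array}\right\}.
\]
Let $B_{\leq k}(d)$ be the value when $h$ must also be a polynomial of degree at most $k$ in the matrix entries.
A multiple of $\sum_{i,j} U_{ij}^4 - 1$ gives $B_{\leq 4}(d) \leq d/2 + 1$.

\subsection{Main results}

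By an \emph{eigenform} we mean a cuspidal Hecke eigenform $f = q + a_2(f)q^2 + \cdots$ for $SL_2(\ZZ)$.
If $f$ has weight $\ell + 4$, we put $a(f) := 2^{-\ell/2}a_2(f)$.
Deligne's bound \cite{Del} reads $|a(f)| \leq 4\sqrt{2}$.
For $k \geq 8$ and $a \leq 0$, define
\[
\alpha_k := \min\{a(f) : f \text{ has weight at most } k + 4\},
\qquad
\beta(a) := 1 + \frac{160}{\sqrt{9a^2 + 1120} - 13a}.
\]
Some values appear in Table~\ref{tab:values}.

\begin{Th}\label{th:upper}
For $4 \leq k \leq 7$ we have $B_{\leq k}(8) = 5$, while for $k \geq 8$ we have $B_{\leq k}(8) \leq \beta(\alpha_k)$.
In particular, $B_{\leq 8}(8) < 5$ and $B_{\leq 14}(8) < 3$.
\end{Th}

\noindent
So the real analogue of the main theorem of \cite{BDK} is true, and the real analogues of its conjectures are false.
A polynomial of degree 14 even proves the sharp bound $N(8) \leq 2$.
Our second result determines how far the method goes.

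\begin{Th}\label{th:exact}
For every $k \geq 30$ we have $B_{\leq k}(8) = \beta(\alpha_k)$. Moreover,
\[ B(8) = \beta(-4\sqrt{2}) = 1 + \frac{40}{13\sqrt{2} + 2\sqrt{22}}, \]
and the infimum defining $B(8)$ is not attained.
\end{Th}

Theorem~\ref{th:upper} and the upper bounds in Theorem~\ref{th:exact} rest on classical results about modular forms.
The lower bounds and the non-attainment use the classification of Arthur \cite{Art} and Ta\"ibi \cite{Tai}.
They therefore inherit its reliance on the twisted weighted fundamental lemma, discussed in the introduction of \cite{CG}.
We do not decide the complex conjectures of \cite{BDK}, but Theorem~\ref{th:upper} shows that degree 6 can be a poor guide to the value of such a program.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c|c}
degree $\ell$ & weight of $f$ & $a_2(f)$ & $a(f)$ & $\beta(a(f))$ \\ \hline
8 & 12 & $-24$ & $-1.5$ & $4.0037\ldots$ \\
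14 & 18 & $-528$ & $-4.125$ & $2.7915\ldots$ \\
30 & 34 & $-60840 - 72\sqrt{2356201}$ & $-5.2294\ldots$ & $2.5246\ldots$
\end{tabular}
\caption{Bounds from three eigenforms. In weight 34, the Hecke operator at 2 has characteristic polynomial $X^2 + 121680X - 8513040384$.}
\label{tab:values}
\end{table}

\subsection{Related work}

\subsubsection{Convex relaxations for MUBs and packings}

The closest work is \cite{BDK}, whose dual framework we adopt.
Our reduction to a least eigenvalue is of Hoffman type; compare \cite{BDOV}.
Limitations of a different low-degree relaxation are proved in \cite{Sar}.
The recent preprints \cite{OAI,CWT} give computer-assisted proofs that $\CC^6$ has no four MUBs, by other methods.
We know of no earlier dimension, real or complex, in which Hadamard matrices exist and the program of \cite{KMW} has been shown to beat the Welch bound.
Modular forms have supplied both primal \cite{Via} and dual \cite{CT} solutions of the linear program for sphere packing.
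Here they enter through their Hecke eigenvalues, and forms of unbounded weight are needed.

\subsubsection{Hecke operators on compact groups}

The idea of controlling a finitely supported measure in all representations of a compact group by recognizing it as a Hecke operator is due to Lubotzky, Phillips, and Sarnak \cite{LPS}; see \cite{EP} for a higher rank example.
The 2-adic geometry of $O_8(\ZZ[1/2])$ was studied by Kantor \cite{Kan}.
Automorphic forms on $E_8$ lattices are studied in \cite{CR,CL,Meg}, and the use of triality to pass between their parameters comes from Chenevier and Lannes \cite{CL}.
Our contributions are the connection with the MUB program and the spectral analysis of the operator it produces, which is not a spherical Hecke operator.

\subsection{Organization}

Section~\ref{sec:dual} reduces the program to an eigenvalue problem and treats degrees up to 8 by hand.
Section~\ref{sec:hecke} realizes the dual certificate as a Hecke operator, and Section~\ref{sec:local} studies its eigenvalues in representations of a 2-adic group.
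Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems.

\subsection{Notation}

We write $\Sigma < O(8)$ for the group of signed permutation matrices.
A \emph{frame} is an orthonormal basis of $\RR^8$ up to order and signs, that is, a point of $O(8)/\Sigma$.
The \emph{norm} of a lattice vector $\bm y$ is $\langle \bm y, \bm y\rangle$, and a \emph{root} is a vector of norm 2.
A vector or subspace of a quadratic space is \emph{singular} if the quadratic form vanishes on it.
For a representation $\sigma$ and a subgroup $P$, we write $\sigma^P$ for the $P$-fixed vectors.

\section{The dual of the real program}
\label{sec:dual}

\subsection{Reduction to a least eigenvalue}

It is classical that there is only one Hadamard matrix of order 8 up to equivalence, so $H(8)$ is a single double coset of $\Sigma$.
Let $\mu$ be the uniform probability measure on $H(8)$.
For a unitary representation $\pi$ of $O(8)$, the matrix $\widehat{\mu}(\pi) := \int \pi \, d\mu$ is Hermitian with image in $\pi^{\Sigma}$.

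Let $\lambda_k$ be the least eigenvalue of $\widehat{\mu}(\pi)$ over the irreducible $\pi$ whose matrix coefficients are polynomials of degree at most $k$, and let $\lambda_{\infty} := \inf_k \lambda_k$.

\begin{Lemma}\label{lem:hoffman}
If $\lambda_k < 0$, then $B_{\leq k}(8) = 1 - 1/\lambda_k$ and $B(8) = 1 - 1/\lambda_{\infty}$.
If $\lambda_\infty$ is not an eigenvalue of any $\widehat\mu(\pi)$, then the infimum defining $B(8)$ is not attained.
\end{Lemma}

\begin{proof}
A feasible $h$ has an absolutely convergent expansion $h(g) = 1 + \sum_{\pi \neq 1} \tr(\bm X_{\pi}\pi(g))$ with $\bm X_{\pi} \succeq \bm 0$.
Hence
\[ 0 \geq \int h \, d\mu = 1 + \sum_{\pi \neq 1}\tr(\bm X_{\pi}\widehat{\mu}(\pi)) \geq 1 + \lambda_{\infty}(h(\bm I) - 1). \]
Some $\bm X_\pi$ is non-zero, so the last inequality is strict if $\lambda_\infty$ is not an eigenvalue.
If $h$ has degree at most $k$, we may replace $\lambda_\infty$ by $\lambda_k$.

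Conversely, let $\bm v$ be a unit eigenvector of $\widehat{\mu}(\pi)$ with eigenvalue $\lambda < 0$.
As $\bm v$ is $\Sigma$-fixed, $\langle \pi(g)\bm v, \bm v\rangle$ is constant on $H(8)$, and so equals $\lambda$ there.
Thus $h(g) = 1 - \lambda^{-1}\Re\langle \pi(g)\bm v, \bm v\rangle$ is feasible, with value $1 - 1/\lambda$.
\end{proof}

Let $T$ be the operator on $L^2(O(8)/\Sigma)$ that averages a function over the frames unbiased to a given frame.
By the Peter--Weyl theorem, its non-zero eigenvalues are those of the matrices $\widehat{\mu}(\pi)$.
The decisive ones will be roots of
\begin{equation}\label{eq:quadratic}
(16\lambda - a)(10\lambda - a) = 7.
\end{equation}
For real $a$, the smaller root is $\lambda(a) := (13a - \sqrt{9a^2 + 1120})/160$.
It is strictly increasing in $a$, and $\beta(a) = 1 - 1/\lambda(a)$.

\subsection{Degrees \texorpdfstring{$k \leq 8$}{k <= 8}}

The failure of the Welch bound to be optimal can be seen without number theory.

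\begin{Prop}\label{prop:low}
We have $\lambda_k = -1/4$ for $4 \leq k \leq 7$, and $\lambda_8 \leq \lambda(-3/2)$.
\end{Prop}

\begin{proof}
Every irreducible representation of degree at most $k$ occurs, for some $j \leq k$, in the quotient of $(\CC^8)^{\otimes j}$ by the span of the tensors having a factor $\sum_i \bm e_i \otimes \bm e_i$ in some two positions.
The $\Sigma$-fixed tensors are spanned by products of tensors $\sum_i \bm e_i^{\otimes b}$ with $b$ even, in arbitrary positions.
For $1 \leq j \leq 7$, only $\sum_i \bm e_i^{\otimes 4}$ and $\sum_i \bm e_i^{\otimes 6}$ can survive in the quotient.

These tensors are symmetric, so we compute with the polynomials $s_j := \sum_i x_i^j$ modulo $s_2$.
The measure $\mu$ sends $s_j$ to $8^{1 - j/2}\,\mathbb{E}\langle \bm\epsilon, \bm x\rangle^j$, for $\bm\epsilon$ uniform in $\{\pm 1\}^8$.
A random sign has cumulants $-2$, $16$, $-272$ in orders $4$, $6$, $8$, so
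\[ s_4 \mapsto -\tfrac14 s_4, \qquad s_6 \mapsto \tfrac14 s_6, \qquad s_8 \mapsto -\tfrac{17}{32}s_8 + \tfrac{35}{128}s_4^2. \]
This proves the first claim.

For the Sylvester matrix $\bm H$, indexed by $\mathbb{F}_2^3$, we have $8s_4(\bm H\bm x) = 3s_2^2 - 2s_4 + 24\sum_A \prod_{i \in A}x_i$.
Here $A$ runs over the affine planes, which are 14 of the 70 subsets of size 4.
We square this and average over $\Sigma$.
The fourth elementary symmetric polynomial in the $x_i^2$ is $\frac18 s_4^2 - \frac14 s_8$ modulo $s_2$, so
\[ s_4^2 \mapsto \tfrac{1}{64}\left(4s_4^2 + \tfrac{576}{5}\left(\tfrac18 s_4^2 - \tfrac14 s_8\right)\right) = -\tfrac{9}{20}s_8 + \tfrac{23}{80}s_4^2. \]
The polynomials $s_8$ and $s_4^2$ are independent modulo $s_2$.
On their span, the trace is $-39/160$ and the determinant is $-19/640$.
The eigenvalues are therefore the roots of \eqref{eq:quadratic} with $a = -3/2$.
\end{proof}

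The number $-3/2$ is $-24/2^4$, where $-24$ is the second coefficient of Ramanujan's form $\Delta$.
The next sections explain this coincidence.

\section{The Hadamard certificate as a Hecke operator}
\label{sec:hecke}

\subsection{More on Hadamard matrices of order 8}

We use standard facts about $E_8$ from \cite{CS}.
A frame $F$ spans a copy of $\ZZ^8$, whose vectors of even norm form a sublattice $D$ of index 2.
Exactly two other unimodular lattices contain $D$, and both are copies of $E_8$.
In the coordinates of $F$, they are obtained by adjoining the vectors $(\pm\frac12, \dots, \pm\frac12)$ with an even, or an odd, number of minus signs.
We call them the \emph{ends} of $F$.

Let $E$ be a copy of $E_8$.
The space $\ol{E} := E/2E$ carries the split quadratic form $\langle \bm y, \bm y\rangle/2 \bmod 2$.
Each of its 120 non-singular classes contains one pair of roots.
We call its 135 non-zero singular classes \emph{points}.
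Three constructions will be needed.
\begin{enumerate}
\item A point $p$ contains 16 vectors of norm 4, whose halves form a frame $F_p$ with $D = \{\bm y \in E: \ol{\bm y} \perp p\}$. These are all the frames having $E$ as an end.
\item Each of the 270 singular 4-spaces $U \subset \ol E$ gives a copy $E_U := 2^{-1/2}\{\bm y \in E : \ol{\bm y} \in U\}$ of $E_8$.
\item Each of the 2025 singular 3-spaces $Y$ lies in exactly two singular 4-spaces $U, U'$, since $Y^\perp/Y$ is a hyperbolic plane. The lattices $E_U, E_{U'}$ are the ends of a frame $F_Y$. Its vectors are the $\bm y/\sqrt2$, for $\bm y$ a root in one of the 8 non-singular classes of $Y^{\perp}$.
\end{enumerate}

\begin{Lemma}\label{lem:neighbors}
There are 480 frames unbiased to a frame $F$, and each arises exactly once as follows.
Choose an end $E$ of $F$, and write $F = F_p$.
Choose one of the 30 singular 4-spaces $U \ni p$, then one of the 8 hyperplanes $Y \subset U$ with $p \notin Y$, and take $F_Y$.
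\end{Lemma}

\begin{proof}
Let $F'$ be unbiased to $F$.
In the coordinates of $F$, the vectors of $\sqrt2 F'$ have entries $\pm\frac12$, and orthogonal ones differ in four signs.
So they are all roots of the same end $E$, and not of the other.
Their 8 classes in $\ol E$ are distinct, non-singular, and pairwise orthogonal.
The span of these classes has dimension at most 4, and the quadratic form is linear on it.
The kernel of this linear form is therefore a singular 3-space $Y$, and $F' = F_Y$.

The coordinates of a root of $E$ are all $\pm\frac12$ exactly when its class is not orthogonal to $p$.
So $F_Y$ is unbiased to $F_p$ exactly when $p$ is orthogonal to none of the non-singular classes of $Y^\perp$.
These classes form a coset of $Y$, and $p$ is singular, so the condition says that $p \in Y^{\perp} \setminus Y$.
In that case $U = Y + \langle p\rangle$.
\end{proof}

\subsection{The 2-adic construction}

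Let $GO_8$ be the similitude group of the standard quadratic form, which is split over $\QQ_2$, and set
\[ G := GO_8(\QQ_2)/\QQ_2^{\times}, \qquad \Gamma := GO_8(\ZZ[\tfrac12])/\ZZ[\tfrac12]^{\times}. \]
The group $\Gamma$ embeds in $G$ and, by rescaling, in $O(8)/\{\pm\bm I\}$.
Let $F_0$ be the standard frame and $E_0$ one of its ends.
Let $P, K < G$ be the stabilizers of the homothety classes of $\ZZ_2^8$ and $E_0 \otimes \ZZ_2$.

For $g \in GO_8(\QQ_2)$, the lattice $\ZZ[\frac12]^8 \cap g\ZZ_2^8$ becomes odd unimodular after scaling by a power of $\sqrt2$, and is then isometric to $\ZZ^8$.
Hence $G = \Gamma P$.
The uniqueness of $E_8$ gives $G = \Gamma K$ in the same way.
We may thus identify $\sF := G/P$ with the set of frames $\Gamma F_0$, and $\sE := G/K$ with the set of lattices $\Gamma E_0$.
The ends of a frame, the lattices $E_U$, and the lattices spanned by $F_p$ and $F_Y$ are defined over $\ZZ_2$, compatibly with similitudes.
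So Lemma~\ref{lem:neighbors} shows that \emph{unbiasedness is a $G$-invariant relation on $\sF$}.

Consequently $T$ acts on $\sigma^P$ for any representation $\sigma$ of $G$: for $v \in \sigma^P$, put $v_{gF_0} := \sigma(g)v$ and
\[ Tv := \frac{1}{480}\sum_{F \text{ unbiased to } F_0} v_F. \]
Consider in particular
\[ \sA := L^2\big(\Gamma \backslash (O(8)/\{\pm \bm I\} \times G)\big). \]
As $G = \Gamma P$ and $\Gamma \cap P = \Sigma/\{\pm\bm I\}$, we can identify $\Phi \in \sA^P$ with the function $g^{-1}F_0 \mapsto \Phi(g, 1)$ on all frames.
This recovers the operator $T$ of Section~\ref{sec:dual}.
The quotient is compact, so $\sA$ is a Hilbert sum of irreducible unitary representations $\pi \otimes \sigma$.
Our task is to find the eigenvalues of $T$ on $\sigma^P$ for the $\sigma$ that occur.

\subsection{Overview of the representation theory of \texorpdfstring{$G$}{G}}

Fix singular subspaces $W_1 \subset \cdots \subset W_4$ of $\QQ_2^8$ with $\dim W_m = m$.
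Let $Q_m < G$ be the stabilizer of $W_m$, and let $Q := \bigcap_m Q_m$.
If $E \in \sE$ is represented by a $\ZZ_2$-lattice $\Lambda$ on which the form is $2^s$ times a unimodular one, define its \emph{heights}
\[ \eta_m(E) := -\log_2 \mathrm{vol}(\Lambda \cap W_m) - sm/2, \]
with volumes normalized so that $\eta_m(E_0) = 0$, and set $\eta_0 := 0$.
These do not depend on $\Lambda$, and $\eta_m(qE) = \eta_m(qE_0) + \eta_m(E)$ for $q \in Q_m$.

For $\bm\nu \in \CC^4$, the \emph{principal series} $I(\bm\nu)$ is the space of locally constant $\Phi : G \to \CC$ satisfying
\[ \Phi(qg) = \Phi(g)\prod_{j = 1}^4 2^{(\nu_j - 4 + j)(\eta_j(qE_0) - \eta_{j-1}(qE_0))} \qquad (q \in Q), \]
with $G$ acting by right translation.
Its \emph{Satake parameter} $c(\bm\nu) \in \mathrm{Spin}_8(\CC)$ has eigenvalues $2^{\pm\nu_j}$ in the standard representation and $2^{(\pm\nu_1 \pm \nu_2 \pm \nu_3 \pm \nu_4)/2}$ in the two half-spin representations.

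We use the following standard facts \cite{Car}.
They are usually stated for connected groups, and they extend to $G$ because $K$ meets both of its components.
\begin{itemize}
\item The representation $I(\bm\nu)$ has a unique irreducible subquotient $\sigma(\bm\nu)$ with a non-zero $K$-fixed vector. Every irreducible admissible representation with such a vector is some $\sigma(\bm\nu)$.
\item The composition factors of $I(\bm\nu)$ depend only on $c(\bm\nu)$, and are unchanged by signed permutations of $\bm\nu$.
\end{itemize}
Up to these symmetries, the standard eigenvalues leave at most two choices for $c(\bm\nu)$, which differ by a sign in the half-spin representations.
This sign will matter.

Finally, suppose $\bm\nu$ is obtained from $(3,2,1,0)$ by adding $t \in \CC$ to the first $m$ entries.
Write $x = 2^t$ and $x^{1/2} = 2^{t/2}$.
The functions with $\Phi(qg) = x^{\eta_m(qE_0)}\Phi(g)$ for all $q \in Q_m$ form a subrepresentation $I_m(x) \subset I(\bm\nu)$.
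It contains the $K$-fixed vector $g \mapsto x^{\eta_m(gE_0)}$, so $\sigma(\bm\nu)$ is a subquotient of it.
It is unitarily induced when $|x| = 2^{(m-7)/2}$.

\section{Local eigenvalue computations}
\label{sec:local}

\subsection{Representations without a \texorpdfstring{$K$}{K}-fixed vector}

\begin{Lemma}\label{lem:ramified}
If $\sigma$ is unitary and $\sigma^K = 0$, then every eigenvalue of $T$ on $\sigma^P$ has modulus less than $1/2$.
\end{Lemma}

\begin{proof}
Work in $\ol{E_0}$, and let $\bm M$ be the $135 \times 2025$ incidence matrix of the relation $p \in Y^{\perp} \setminus Y$.
Its row sums are 240.
A point $p$ is orthogonal to 70 other points and non-orthogonal to 64.
A set $(U \cup U') \setminus Y$ through $p$ contains 7 points of the first kind and 8 of the second.
By Witt's theorem, the corresponding entries of $\bm M\bm M^{\top}$ are all equal to $240 \cdot 7/70 = 24$ and $240 \cdot 8/64 = 30$.
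Subtracting 30 from every entry leaves absolute row sums $210 + 6 \cdot 70 = 630$.
So $\bm M^\top$ has norm at most $\sqrt{630}$ on vectors whose entries sum to zero.

Let $v \in \sigma^P$ be a unit vector.
The sum $\sum_p v_{F_p}$ is $K$-fixed, and so vanishes.
The two ends of $F_0$ contribute equally to $\langle Tv, v\rangle$, because a sign change exchanges them.
By $G$-invariance,
\[ |\langle Tv, v\rangle| = \frac{1}{135 \cdot 240}\Big|\sum_{p, Y}M_{pY}\langle v_{F_Y}, v_{F_p}\rangle\Big| \leq \frac{\sqrt{630 \cdot 135 \cdot 2025}}{135 \cdot 240} < \frac12. \qedhere \]
\end{proof}

\subsection{The representations \texorpdfstring{$I_m(x)$}{I\_m(x)}}

Fix $m$, and write $W = W_m$ and $\eta = \eta_m$.
For $F \in \sF$, let $\eta(F)$ be the mean of the heights of its ends.
Call $F$ \emph{level} if these two heights agree, and \emph{sloped} otherwise.
Define
\[ Z_0(x) = 30, \quad Z_1(x) = 6 + 24x, \quad Z_2(x) = 2 + 12x + 16x^2, \quad Z_3(x) = 1 + 7x + 14x^2 + 8x^3. \]
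In the split quadratic space $\mathbb{F}_2^6$, the coefficient of $x^e$ in $Z_n$ counts the singular 3-spaces that meet a given singular $n$-space in a subspace of dimension $n - e$.

\begin{Lemma}\label{lem:matrix}
The space $I_m(x)^P$ consists of the functions on $\sF$ equal to $u_1 x^{\eta(F)}$ on sloped frames and to $u_2 x^{\eta(F)}$ on level frames.
The operator $480\,T$ acts on $(u_1, u_2)^{\top}$ by
\[
x^{-m/2}\begin{pmatrix}
16xZ_{m-1}(x) + (1 - 2^{4-m}x)Z_{m-1}(2x) & (2^{4-m} - 1)\,x^{1/2}Z_{m-1}(2x) \\[0.4em]
x^{1/2}\big(16Z_m(x) - 2^{4-m}Z_m(2x)\big) & 2^{4-m}Z_m(2x)
\end{pmatrix}.
\]
For $m = 4$ there are no level frames, and only the upper left entry is present.
\end{Lemma}

\begin{proof}
We work with $\ZZ_2$-lattices.
For $E \in \sE$, the image $\ol W$ of $E \cap W$ in $\ol E$ is a singular $m$-space.

\emph{Orbits.}
Let $F = F_p$ have ends $E$ and $E'$, and put $D = E \cap E'$.
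The index of $D \cap W$ in $E \cap W$ is 2 if $p \notin \ol W^{\perp}$, and 1 otherwise.
The set $E' \setminus D$ consists of the vectors $\bm y/2$ of even norm with $\ol{\bm y} = p$.
So the index of $D \cap W$ in $E' \cap W$ is 2 if $p \in \ol W$, and 1 otherwise.
Hence
\[ \eta(E) - \eta(F) = \tfrac12,\ 0,\ -\tfrac12 \quad \text{according as} \quad p \in \ol W, \quad p \in \ol W^{\perp} \setminus \ol W, \quad p \notin \ol W^{\perp}. \]
A sloped frame has one end of the first kind and one of the third, and a level frame has two of the second.

By the Iwasawa decomposition, $Q_m$ is transitive on $\sE$.
The stabilizer of $E$ in $Q_m$ reduces onto the stabilizer of $\ol W$ in $O(\ol E)$, which is transitive on each kind of point by Witt's theorem.
So the orbits of $Q_m$ on $\sF$ are the sloped frames and the level frames.
This gives the description of $I_m(x)^P$, on which $T$ acts by averaging over unbiased frames.
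We now follow the choices in Lemma~\ref{lem:neighbors}.

\emph{Choice of $U$.}
Put $A = U \cap \ol W$, $A' = U \cap \ol W^{\perp}$, and $r = \dim A$.
Then $\dim A' = 4 - m + r$ and
\begin{equation}\label{eq:height}
\eta(E_U) = \eta(E) + m/2 - r.
\end{equation}
The spaces $U \ni p$ correspond to the singular 3-spaces of $p^{\perp}/p$.
Let $n$ be the dimension of the image of $\ol W \cap p^{\perp}$ in $p^\perp/p$, and suppose $U/p$ meets this image in dimension $n - e$.
Then $\sum_{U \ni p} x^e = Z_n(x)$.

\emph{Choice of $Y$.}
Let $U'$ be the second singular 4-space through $Y$.
We have $U' \cap \ol W \not\subset Y$ exactly when some vector of $\ol W$ is orthogonal to $Y$ but not to $U$, which happens exactly when $A' \subset Y$.
So there are three cases.
\begin{itemize}
\item[(i)] If $A' \subset Y$, then $\dim(U' \cap \ol W) = r + 1$, and $F_Y$ is sloped of height $\eta(E_U) - \frac12$.
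\item[(ii)] If $A \subset Y$ but $A' \not\subset Y$, then $\dim(U' \cap \ol W) = r$, and $F_Y$ is level of height $\eta(E_U)$.
\item[(iii)] If $A \not\subset Y$, then $\dim(U' \cap \ol W) = r - 1$, and $F_Y$ is sloped of height $\eta(E_U) + \frac12$.
\end{itemize}
A $j$-dimensional subspace of $U$ avoiding $p$ lies in $2^{3-j}$ hyperplanes avoiding $p$.
This gives the number of $Y$ in each case:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|ccc}
& n & e & \eta(E_U) - \eta(F) + \frac m2 & \text{(i)} & \text{(ii)} & \text{(iii)} \\ \hline
p \in \ol W & m - 1 & m - r & e + \frac12 & 0 & 0 & 8 \\
p \notin \ol W^{\perp} & m - 1 & m - 1 - r & e + \frac12 & 2^e & (2^{4-m} - 1)2^e & 8 - 2^{4-m+e} \\
p \in \ol W^{\perp} \setminus \ol W & m & m - r & e & 0 & 2^{3-m+e} & 8 - 2^{3-m+e}
\end{array}
\]
Now sum $x^{\eta(F_Y) - \eta(F)}$ over $U$ and $Y$.
The first two rows of the table together give the first row of the matrix, and the last row, counted twice, gives the second.
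\end{proof}

Substitution gives the three cases that we need.

\begin{Cor}\label{cor:cases}
\leavevmode
\begin{enumerate}
\item On $I_1(x)^P$, with $a = x^{-1/2} + 8x^{1/2}$, we have
$T = \begin{pmatrix} a/16 & 7/16 \\ 1/10 & a/10 \end{pmatrix}$.
Its eigenvalues are the roots of \eqref{eq:quadratic}.
\item On $I_3(x)^P$, with $x^{1/2} = 1/2$, we have
$480\,T = \begin{pmatrix} 240 & 48 \\ 168 & 144 \end{pmatrix}$.
The largest eigenvalue of $T$ is $(8 + 3\sqrt2)/20$.
\item On $I_4(x)^P$, with $b = x^{-1} + 8x$, we have $T = (b + 6)(b + 23)/480$.
\end{enumerate}
\end{Cor}

\subsection{Parameters with small real part}

One of these computations controls a whole region of parameters, by Kingman's convexity argument for non-negative matrices \cite{Kin}.

\begin{Lemma}\label{lem:convex}
If $\|\Re\bm\nu\|_{\infty} \leq 1$ and $\|\Re\bm\nu\|_1 \leq 2$, then every eigenvalue of $T$ on $I(\bm\nu)^P$ has modulus at most $(8 + 3\sqrt2)/20 < 0.613$.
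\end{Lemma}

\begin{proof}
The group $Q$ has finitely many orbits on $\sF$, and the values at orbit representatives are coordinates on $I(\bm\nu)^P$.
In these coordinates, each entry of $T$ is a fixed non-negative combination of functions $2^{\sum_j w_j\nu_j}$ with $\bm w \in \RR^4$.
So the spectral radius $R(\bm\nu)$ satisfies $R(\bm\nu) \leq R(\Re\bm\nu)$.

For real $\bm\nu$, the sum of the entries of $T^n$ is log-convex in $\bm\nu$.
Taking $n$th roots and letting $n \to \infty$ shows that $R$ is convex on $\RR^4$.
It is also invariant under signed permutations, since it depends only on the composition factors of $I(\bm\nu)$.

The polytope in the statement is the convex hull of the signed permutations of $\bm\nu_0 = (1, 0, -1, 0)$, so $R(\bm\nu) \leq R(\bm\nu_0)$.
Now $I(\bm\nu_0)$ contains $I_3(1/4)$, with $x^{1/2} = 1/2$.
By Corollary~\ref{cor:cases}(2), $T$ has an eigenfunction there that is positive on all of $\sF$, with eigenvalue $(8 + 3\sqrt2)/20$.
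A positive eigenvector of a non-negative matrix has the spectral radius as its eigenvalue.
\end{proof}

\section{Primal bounds from theta series: Proof of Theorem~\ref{th:upper}}
\label{sec:upper}

The case $k \leq 7$ follows from Lemma~\ref{lem:hoffman} and Proposition~\ref{prop:low}.
For the rest, let $\pi_{\ell}$ be the representation of $O(8)$ on homogeneous harmonic polynomials of degree $\ell$.
Its multiplicity space in $\sA^K$ is the space of such polynomials invariant under $\mathrm{Aut}(E_0)$, so the spherical Hecke operators act on these.
The next statement combines a theorem of Waldspurger with the Eichler commutation relations in the form due to Rallis.

\begin{Prop}[\cite{Wal,Ral}; see Sections V.4, VII.1, and VII.2 of \cite{CL}]\label{prop:theta}
Let $f$ be an eigenform of weight $\ell + 4$, and write $a(f) = 2^{3/2}(z + z^{-1})$.
Then
\[ f = \sum_{\bm y \in E_0}\psi(\bm y)\,q^{\langle \bm y, \bm y\rangle/2} \]
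for an $\mathrm{Aut}(E_0)$-invariant $\psi \in \pi_\ell$ that is a Hecke eigenvector.
Its Satake parameter at 2 has standard eigenvalues $z^{\pm2}, 4^{\pm1}, 2^{\pm1}, 1, 1$.
\end{Prop}

By Deligne's bound, $|z| = 1$.
So $\sA$ contains some $\pi_{\ell} \otimes \sigma$, where $\sigma$ is the subquotient of $I_1(x)$ with a $K$-fixed vector, $|x| = 1/8$, and $a := x^{-1/2} + 8x^{1/2} = \pm a(f)$.

We first determine the sign.
Let $S$ be the Hecke operator that sums over the 270 lattices $E_U$.
It is self-adjoint, because the relation between $E$ and $E_U$ is symmetric.
By \eqref{eq:height}, it acts on $\sigma^K$ by $30x^{-1/2} + 240x^{1/2} = 30a$.
Sum the identity $S\psi = 30a\,\psi$ over the roots of $E_0$.
Each vector of norm 4 in $E_0$ lies over 30 of the spaces $U$, so self-adjointness gives
\[ 30a = \sum_U \ \sum_{\text{roots } \bm y \text{ of } E_U}\psi(\bm y) = 30 \cdot 2^{-\ell/2}\sum_{\bm y \in E_0,\ \langle \bm y, \bm y\rangle = 4}\psi(\bm y) = 30\,a(f). \]

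We next check that both roots of \eqref{eq:quadratic} are eigenvalues on $\sigma^P$.
Since $I_1(x)$ is unitary, its $K$-fixed vector generates a copy of $\sigma$.
This copy contains the function that sums $x^{\eta_1(E)}$ over the two ends $E$ of a frame, which has coordinates $(u_1, u_2) = (x^{1/2} + x^{-1/2}, 2)$.
By Corollary~\ref{cor:cases}(1), this is an eigenvector of $T$ only if $4u_1^2 + 3au_1 = 70$, that is, only if $x \in \{1, 1/4\}$.
As $|x| = 1/8$, we conclude that $\sigma^P = I_1(x)^P$.

Thus $\lambda(a(f))$ is an eigenvalue of $\widehat{\mu}(\pi_{\ell})$ for every eigenform $f$ of weight $\ell + 4$, and so
\begin{equation}\label{eq:upper}
\lambda_k \leq \lambda(\alpha_k) \qquad \text{for all } k \geq 8.
\end{equation}
Lemma~\ref{lem:hoffman} and Table~\ref{tab:values} complete the proof. \qed

\section{Dual bounds in all degrees: Proof of Theorem~\ref{th:exact}}
\label{sec:lower}

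\subsection{Overview of the classification}

The space $\sA^K$ is the space of level one automorphic forms on the special orthogonal group of $E_8$, and also on its adjoint group $PGSO_8$ \cite[Section IV.4]{CL}.
We use the following description of it.

\begin{Th}[\cite{Art} and Theorem 4.0.1 of \cite{Tai}; see Chapter VIII of \cite{CL}]\label{th:arthur}
Suppose $\pi \otimes \sigma(\bm\nu)$ occurs in $\sA$.
Then there are distinct pairs $(\tau_i, d_i)$, where $\tau_i$ is a self-dual cuspidal automorphic representation of $PGL_{n_i}$ of level one and $d_i \geq 1$, with the following properties.
\begin{enumerate}
\item We have $\sum_i n_id_i = 8$, and $d_i$ is even exactly when $\tau_i$ is of symplectic type.
\item The standard eigenvalues of $c(\bm\nu)$ are the numbers $2^{j - (d_i + 1)/2}z$, where $1 \leq j \leq d_i$ and $z$ runs over the Satake eigenvalues of $\tau_i$ at 2.
\item The eigenvalues of the infinitesimal character of $\pi$ are the numbers $w + j - (d_i + 1)/2$, where $1 \leq j \leq d_i$ and $w$ runs over those of $\tau_i$.
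\end{enumerate}
\end{Th}

The eigenvalues in (3) are integers $\pm w_j$ with $w_1 > w_2 > w_3 > w_4 \geq 0$, where $\bm w - (3,2,1,0)$ is a highest weight of $\pi$.
We also recall the following about the $\tau_i$; see \cite{CR,CL}.
\begin{itemize}
\item If $n_i = 1$, then $\tau_i$ is trivial and $d_i$ is odd. Since the $w_j$ are distinct, at most one such pair has $d_i \geq 3$.
\item If $n_i = 2$, then $d_i$ is even and $\tau_i$ comes from an eigenform $f$. If $f$ has weight $\ell + 4$, then $w = \pm(\ell + 3)/2$ and $2^{3/2}(z + z^{-1}) = a(f)$.
\item If $n_i = 3$, then $\tau_i$ is the symmetric square of an eigenform.
\end{itemize}
Thus $|z| = 1$ when $n_i \leq 3$, by Deligne's bound.
For every $n_i$ we have $2^{-1/2} < |z| < 2^{1/2}$ by \cite{JS}.

\begin{Lemma}\label{lem:types}
If $\pi \otimes \sigma(\bm\nu)$ occurs in $\sA$, then one of the following holds, with $|z| = 1$.
\begin{enumerate}
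\item[(A)] The standard eigenvalues are $8^{\pm1}, 4^{\pm1}, 2^{\pm1}, 1, 1$, and $\pi$ is trivial on $SO(8)$.
\item[(B)] They are $z^{\pm1}, 4^{\pm1}, 2^{\pm1}, 1, 1$, and $\pi$ has highest weight $(\ell, 0, 0, 0)$ for some $\ell$.
\item[(C)] They are $2^{\pm3/2}z^{\pm1}, 2^{\pm1/2}z^{\pm1}$, and they arise from a single pair $(\tau, 4)$ with $n = 2$.
\item[(D)] We have $\|\Re\bm\nu\|_{\infty} \leq 1$ and $\|\Re\bm\nu\|_1 \leq 2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Consider the largest $d_i$.
It cannot be 6 or 8, as then $n_i = 1$.
If it is 7 we obtain (A), and if it is 4 we obtain (C).
If it is 5, the restrictions above force the only other pair to have $n_i = 3$, which gives (B).

Otherwise all $d_i \leq 3$, and $d_i = 3$ occurs at most once, with $\tau_i$ trivial.
Then $\|\Re\bm\nu\|_\infty \leq 1$.
The quantity $2\|\Re\bm\nu\|_1$ is the sum of $\big|\log_2|\zeta|\big|$ over the eight standard eigenvalues $\zeta$.
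A pair with $d_i \leq 2$ contributes at most $n_id_i/2$ to this sum, and a pair with $d_i = 3$ contributes $n_id_i/2 + 1/2$.
If the latter is present, some other pair has $n_i$ odd and $d_i = 1$.
By self-duality that pair has an eigenvalue of modulus 1, so it contributes at most $n_i/2 - 1/2$.
In either case the sum is at most 4.
\end{proof}

\subsection{Signs and triality}

The standard eigenvalues do not determine the sign of $T$, and in case (C) the wrong sign would change the value of $B(8)$.
We fix the sign using the triality automorphism of $PGSO_8$.
For the lattice $E_8$ it is defined over $\ZZ$, so it permutes the level one automorphic representations.
On their Satake parameters and infinitesimal characters, it cyclically permutes the standard and the two half-spin representations \cite[Sections V.4 and VII.2]{CL}.
So \emph{Theorem~\ref{th:arthur} and the four patterns of eigenvalues in Lemma~\ref{lem:types} also apply to each half-spin representation}.

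\begin{Lemma}\label{lem:signs}
In case (B), every eigenvalue of $T$ on $\sigma(\bm\nu)^P$ is at least $\lambda(a(f))$ for some eigenform $f$ of weight $\ell + 4$.
In case (C), every eigenvalue of $T$ on $\sigma(\bm\nu)^P$ is positive.
\end{Lemma}

\begin{proof}
In case (B), $\sigma(\bm\nu)$ is a subquotient of $I_1(x)$ with $8x = z$, for one of the two choices of $x^{1/2}$.
In a half-spin representation, the eigenvalues of $c(\bm\nu)$ of largest modulus are $8x^{1/2}$ and $x^{-1/2}$.
Their modulus is $2^{3/2}$, which occurs only in pattern (C).
So their sum $a$ equals $a(f)$, for the eigenform $f$ attached to that pattern.
The half-spin infinitesimal character has eigenvalues $\pm\frac{\ell + 3}{2} \pm \frac32$ and $\pm\frac{\ell+3}{2} \pm \frac12$, so $f$ has weight $\ell + 4$.
Now apply Corollary~\ref{cor:cases}(1).

In case (C), put $2^t = x = 2^{-3/2}z$.
One of the two possible Satake parameters is $c(3 + t, 2 + t, 1 + t, t)$.
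It has the half-spin eigenvalue $2^{(\nu_1 + \nu_2 - \nu_3 - \nu_4)/2} = 4$.
The other one therefore has the half-spin eigenvalue $-4$, which occurs in none of the patterns (A)--(D).
So $\sigma(\bm\nu)$ is a subquotient of $I_4(x)$.
Here $b = 2^{3/2}(z + z^{-1}) \geq -4\sqrt2 > -6$, and Corollary~\ref{cor:cases}(3) gives the claim.
\end{proof}

\subsection{Final steps}

Let $k \geq 8$, and let $\pi \otimes \sigma$ occur in $\sA$ with $\pi$ of degree at most $k$.
If $\sigma^K = 0$, or in case (D), the eigenvalues of $T$ on $\sigma^P$ exceed $-0.613$ by Lemmas~\ref{lem:ramified} and~\ref{lem:convex}.
Case (A) gives only constant functions of a frame, with eigenvalue 1, and case (C) gives positive eigenvalues.
In case (B) we have $\ell \leq k$, so the eigenvalues are at least $\lambda(\alpha_k)$.
Together with \eqref{eq:upper}, this shows that
\[ \min\{\lambda(\alpha_k), -0.613\} \leq \lambda_k \leq \lambda(\alpha_k). \]
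For $k \geq 30$, the eigenform of weight 34 in Table~\ref{tab:values} gives $\lambda(\alpha_k) < -0.655$.
So $\lambda_k = \lambda(\alpha_k)$, and $B_{\leq k}(8) = \beta(\alpha_k)$ by Lemma~\ref{lem:hoffman}.

By Serre's equidistribution theorem \cite{Se97}, the numbers $a(f)$ are dense in $[-4\sqrt2, 4\sqrt2]$.
Hence $\alpha_k \to -4\sqrt2$ and
\[ \lambda_{\infty} = \lambda(-4\sqrt2) = -\frac{13\sqrt2 + 2\sqrt{22}}{40}, \]
which gives the value of $B(8)$.

Lastly, every eigenform satisfies $a_2(f) \equiv 1 + 2 \equiv 0$ modulo each prime above 3 \cite{Se75}.
So $a_2(f)^2$ is never a power of 2, and $a(f) \neq -4\sqrt2$.
Thus $\lambda_k > \lambda_\infty$ for every $k$, and by Lemma~\ref{lem:hoffman} the infimum is not attained. \qed

\begin{Rem}
The same analysis gives the other end of the spectrum.
Triality carries the forms of Proposition~\ref{prop:theta} to case (C) with $b = a(f)$, and summing over ends as in Section~\ref{sec:upper} shows that $\sigma^P \neq 0$.
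So $(a(f) + 6)(a(f) + 23)/480$ is an eigenvalue of $T$ for every eigenform $f$.
It follows that the norm of $T$ on functions of mean zero is $(85 + 58\sqrt2)/240 = 0.6959\ldots$, slightly more than $|\lambda_\infty| = 0.6941\ldots$.
A bound on the norm of $T$ alone therefore could not have proved Theorem~\ref{th:exact}.
\end{Rem}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}

\bibitem{Art} J.~Arthur. \emph{The Endoscopic Classification of Representations: Orthogonal and Symplectic Groups}. AMS Colloquium Publications 61, 2013.

\bibitem{BDOV} C.~Bachoc, E.~DeCorte, F.~M. de Oliveira Filho, and F.~Vallentin. Spectral bounds for the independence ratio and the chromatic number of an operator. \emph{Israel J. Math.} 202, 2014.

\bibitem{BDK} A.~S. Bandeira, N.~Doppelbauer, and D.~Kunisky. Dual bounds for the positive definite functions approach to mutually unbiased bases. arXiv:2202.13259, 2022.

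\bibitem{BSTW} P.~O. Boykin, M.~Sitharam, M.~Tarifi, and P.~Wocjan. Real mutually unbiased bases. arXiv:quant-ph/0502024, 2005.

\bibitem{CCKS} A.~R. Calderbank, P.~J. Cameron, W.~M. Kantor, and J.~J. Seidel. $\ZZ_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.} 75, 1997.

\bibitem{CWT} M.~C\'ardenes Wuttig and J.~Tindall. Using topology to reveal all mutually unbiased bases in dimension six. arXiv:2611.06917, 2026.

\bibitem{Car} P.~Cartier. Representations of $p$-adic groups: a survey. \emph{Proc. Sympos. Pure Math.} 33, Part 1, 1979.

\bibitem{CG} G.~Chenevier and W.~T. Gan. Triality and functoriality. arXiv:2510.21169, 2025.

\bibitem{CL} G.~Chenevier and J.~Lannes. Formes automorphes et voisins de Kneser des r\'eseaux de Niemeier. arXiv:1409.7616. English edition: \emph{Automorphic Forms and Even Unimodular Lattices}, Springer, 2019.

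\bibitem{CR} G.~Chenevier and D.~Renard. Level one algebraic cusp forms of classical groups of small rank. \emph{Mem. Amer. Math. Soc.} 237, 2015.

\bibitem{CT} H.~Cohn and N.~Triantafillou. Dual linear programming bounds for sphere packing via modular forms. \emph{Math. Comp.} 91, 2022.

\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Third edition, Springer, 1999.

\bibitem{Del} P.~Deligne. La conjecture de Weil I. \emph{Publ. Math. IH\'ES} 43, 1974.

\bibitem{EP} S.~Evra and O.~Parzanchevski. Ramanujan complexes and golden gates in $PU(3)$. \emph{Geom. Funct. Anal.} 32, 2022.

\bibitem{JS} H.~Jacquet and J.~A. Shalika. On Euler products and the classification of automorphic representations I. \emph{Amer. J. Math.} 103, 1981.

\bibitem{Kan} W.~M. Kantor. Some exceptional 2-adic buildings. \emph{J. Algebra} 92, 1985.

\bibitem{Kin} J.~F.~C. Kingman. A convexity property of positive matrices. \emph{Quart. J. Math.} 12, 1961.

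\bibitem{KMW} M.~N. Kolountzakis, M.~Matolcsi, and M.~Weiner. An application of positive definite functions to the problem of MUBs. \emph{Proc. Amer. Math. Soc.} 146, 2018.

\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Hecke operators and distributing points on the sphere I. \emph{Comm. Pure Appl. Math.} 39, 1986.

\bibitem{Meg} T.~M\'egarban\'e. Traces des op\'erateurs de Hecke sur les espaces de formes automorphes de $\mathrm{SO}_7$, $\mathrm{SO}_8$ ou $\mathrm{SO}_9$ en niveau 1 et poids arbitraire. arXiv:1604.01914, 2016.

\bibitem{OAI} OpenAI. The maximum number of mutually unbiased bases in dimension six. Preprint, github.com/openai/math, 2026.

\bibitem{Ral} S.~Rallis. Langlands' functoriality and the Weil representation. \emph{Amer. J. Math.} 104, 1982.

\bibitem{Sar} S.~Sarkar. Degree-four vector-coordinate SoS cannot detect the MUB upper bound. arXiv:2606.13903, 2026.

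\bibitem{Se75} J.-P. Serre. Valeurs propres des op\'erateurs de Hecke modulo $\ell$. \emph{Ast\'erisque} 24--25, 1975.

\bibitem{Se97} J.-P. Serre. R\'epartition asymptotique des valeurs propres de l'op\'erateur de Hecke $T_p$. \emph{J. Amer. Math. Soc.} 10, 1997.

\bibitem{Tai} O.~Ta\"ibi. Arthur's multiplicity formula for certain inner forms of special orthogonal and symplectic groups. \emph{J. Eur. Math. Soc.} 21, 2019.

\bibitem{Via} M.~Viazovska. The sphere packing problem in dimension 8. \emph{Ann. of Math.} 185, 2017.

\bibitem{Wal} J.-L. Waldspurger. Engendrement par des s\'eries th\^eta de certains espaces de formes modulaires. \emph{Invent. Math.} 50, 1979.

\end{thebibliography}

\end{document}
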